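# LEARNABILITY OF RELATIVELY QUANTIFIED FORMULAS UNDER A PROMISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantified conjunctive formulas over a finite basis of relations obey a learnability dichotomy with a decidable criterion. We study the promise version of this problem, in which every relation has a strict and a relaxed reading, and the learner must separate the strict models of a formula from its relaxed non-models. We show that the picture changes already on three elements, even when quantifiers range over arbitrary subsets. It is undecidable whether the VC dimension is polynomial or exponential in the number $n$ of free variables. If Boolean formulas are not polynomially predictable with membership queries, then polynomial learnability is undecidable too, in every model from equivalence queries to prediction with membership queries. One basis has VC dimension and query complexity $n^{\Theta(\log n)}$. Another is learnable in quasi-polynomial time, but not in polynomial time from random examples unless logarithmic juntas are. Finally, we consider ordinary existential formulas whose free variables are restricted to two values. There we find a seven-element basis of intermediate VC dimension, and a three-element basis for which membership queries help unless DNF is polynomially predictable.

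## 1. Introduction

Since arbitrary formulas are hard to learn under cryptographic assumptions [4], one would like to know which restrictions make learning possible. A systematic way of asking this is to fix a finite set of relations, called a *basis*, and to consider the formulas built from it by conjunction and quantification.

Dalmau [14] classified the two-element bases, and Dalmau and Jeavons [15] connected the problem with polymorphisms. Bulatov, Chen and Dalmau [11] treated all finite domains for *relatively quantified* formulas, whose quantifiers may range over any subset of the domain. Each of their classes is either polynomially learnable with equivalence queries or, under a cryptographic assumption, not polynomially predictable with membership queries. The classification was later completed for every finite basis. An edge polymorphism gives learnability [20], and Chen and Valeriote [13], using a theorem of Barto [7], proved hardness in the remaining cases. This criterion is decidable. It also marks an unconditional gap: the VC dimension is polynomial on one side and exponential on the other [9]. See [27] for a recent account of related Boolean classifications.

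In the meantime, the study of constraints has expanded to *promise* problems [6, 8], including quantified ones [5]. There each relation comes in a strict and a relaxed form. A formula over such a basis defines a partial concept in the sense of Alon, Hanneke, Holzman and Moran [1]. Its positive examples satisfy the strict reading, and its negative examples violate even the relaxed one. The gap between the two readings plays the role of a margin, and it is natural to ask which margins make learning possible.

In this paper we show that this question has no effective answer, provided that Boolean formulas are hard to predict. From an instance of Post's correspondence problem we construct a promise basis on three elements. If the instance is solvable, all relatively quantified formulas over the basis are polynomially learnable with equivalence queries. If it is not, the existential formulas already have exponential VC dimension and are at least as hard to predict as Boolean formulas. We also give two three-element bases with intermediate behaviour, each consisting of a single relation. Lastly, we show that parts of the dichotomy fail without any promise, if one relativizes the free variables instead of the bound ones.

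The closest earlier undecidability results are due to Larrauri [22]. He shows that one cannot decide whether certain relaxations solve a promise constraint problem, or whether a promise template has a cyclic or a weak near-unanimity polymorphism. In those results the domain of the relaxed structure is not bounded. Here both readings share one fixed three-element domain, and unsolvable instances yield hardness for all learning algorithms.

Our main tool is a notion of *level* for sets of positive examples. The level of a set is roughly the logarithm of the number of coordinates needed to tell all its members from a given tuple. A three-valued variable encodes two nested sets, so a polymorphism can store a table indexed by pairs of levels. We arrange that this table must spell a solution of Post's problem. The construction was suggested by the undecidability of wait-free tasks [17] and of universal sentences with reachability [21]. The use of geometrically growing thresholds recalls Zwick's rounding for Horn clauses [30].

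## 2. Preliminaries

2.1. **Formulas.** We write $[n]=\{1,\dots,n\}$, take logarithms to base 2, and denote by $\mathrm{pr}_I$ the projection to a set $I$ of coordinates.

**Definition 1.** A *promise basis* $\Gamma$ on a finite set $A$ is a finite set of relation symbols $R$, each with a pair of relations $P_R\subseteq Q_R$ on $A$ of the same arity. It is *ordinary* if $P_R=Q_R$ for every $R$.

The family $\forall\exists_r\text{-Form}(\Gamma)$ consists of the formulas built from atoms by conjunction and by the quantifiers $\exists(x\in B)$ and $\forall(x\in B)$, where $\emptyset\ne B\subseteq A$. Omitting universal quantifiers gives $\exists_r\text{-Form}(\Gamma)$. Requiring in addition that $B=A$ gives $\exists\text{-Form}(\Gamma)$.

The empty conjunction is allowed. Each formula $\Phi$ comes with a list $x_1,\dots,x_n$, $n\ge2$, that contains its free variables and is counted in its size $|\Phi|$. Reading each $R$ as $P_R$ gives the *strict* relation $P_\Phi\subseteq A^n$. Reading each $R$ as $Q_R$ gives the *relaxed* relation $Q_\Phi\supseteq P_\Phi$. Tuples in $P_\Phi$ are *positive*, tuples outside $Q_\Phi$ are *negative*, and the others are *undefined*.

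Under both readings,
$$\forall(x\in B)\,\Psi\quad\text{is equivalent to}\quad\bigwedge_{c\in B}\exists(x\in\{c\})\,\Psi. \tag{1}$$

2.2. **Learning Preliminaries.** We use the models of [2] and [4], applied to partial concepts. An *equivalence query* presents a set $H\subseteq A^n$, given by a circuit. It succeeds if $P_\Phi\subseteq H\subseteq Q_\Phi$. Otherwise the learner receives a positive tuple outside $H$ or a negative tuple inside $H$. An exact learner is deterministic and must find a successful $H$. A *membership query* reveals whether a tuple is positive, negative or undefined.

In *prediction*, the learner receives labelled examples from an unknown distribution on the positive and negative tuples. It must label a fresh example with error probability at most $\epsilon$. "Polynomial" means polynomial in $|\Phi|$ and $1/\epsilon$, unless stated otherwise. The usual simulation of equivalence queries by sampling [2] applies unchanged. For ordinary bases all these notions are the standard ones.

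**Theorem 1** ([4])**.** *If testing quadratic residuosity, inverting RSA or factoring Blum integers is intractable, then Boolean formulas are not polynomially predictable with membership queries.*

A family of formulas *shatters* $T\subseteq A^n$ if, for each $U\subseteq T$, some formula makes $U$ positive and $T\setminus U$ negative. Its *VC dimension*, a function of $n$, is the largest size of a shattered set. The following bound of Maass and Turán [23] survives the passage to partial concepts.

**Lemma 1.** *If a family shatters a set $T$, then every exact learner for it makes $\Omega(|T|)$ equivalence and membership queries on some target.*

**Proof.** Choose one target for each subset of $T$, and let $\eta<1$ be the binary entropy of $1/3$. Suppose more than $2^{\eta|T|}$ targets are consistent with the answers so far. By subadditivity of entropy, some point of $T$ is positive for at least a third of them and negative for at least a third. Answer an equivalence query with this point, and a membership query with its most frequent answer. In both cases at least a third of the targets survive. No hypothesis succeeds for two of the targets, so at least $(1-\eta)|T|/\log3$ queries are needed. ■

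2.3. **Polymorphisms.** Let $S$ be a finite nonempty set. A map $f:A^S\to A$ is a *polymorphism* of $\Gamma$ if, applied coordinatewise, it sends every $S$-indexed family of tuples from $P_R$ into $Q_R$, for every $R$. It is *conservative* if $f(w)$ is one of the values of $w$, for every $w:S\to A$.

**Lemma 2.** *A conservative polymorphism of $\Gamma$ sends every family of tuples from $P_\Phi$ into $Q_\Phi$, for every $\Phi\in\forall\exists_r\text{-Form}(\Gamma)$.*

**Proof.** We use induction on $\Phi$. Atoms and conjunctions are immediate. For $\exists(x\in B)$, apply $f$ to the witnesses; the result lies in $B$. For $\forall(x\in B)$ and $c\in B$, extend every tuple of the family by $c$, and use $f(c,\dots,c)=c$. ■

## 3. Main Results

An instance $\Pi$ of *Post's correspondence problem* is a finite nonempty set of pairs of nonempty words over $\{+,-\}$. A *solution* is a nonempty sequence $(\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r)$ of pairs from $\Pi$ with $\alpha_1\cdots\alpha_r=\beta_1\cdots\beta_r$. The existence of a solution is undecidable [26].

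**Theorem 2.** *From $\Pi$ one can compute a promise basis $\Gamma_\Pi$ on $\{0,1,2\}$ with the following properties.*

1. *If $\Pi$ has a solution, then $\forall\exists_r\text{-Form}(\Gamma_\Pi)$ is learnable with equivalence queries in time polynomial in $n$ alone. In particular its VC dimension is polynomial.*
2. *If $\Pi$ has no solution, then $\exists\text{-Form}(\Gamma_\Pi)$ has VC dimension at least $2^n/(n+1)$. Moreover, it is not polynomially predictable with membership queries unless Boolean formulas are.*

**Corollary 1.** *Fix any one of the three families in Definition 1. Given a promise basis on three elements, it is undecidable whether the family has polynomial VC dimension.*

*If Boolean formulas are not polynomially predictable with membership queries, then it is also undecidable whether the family is polynomially learnable. This holds in every model between exact learning with equivalence queries and prediction with membership queries.*

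We turn to bases of intermediate complexity.

**Definition 2.** The following promise bases on $\{0,1,2\}$ have one symbol each. In $\Gamma_{\rm avg}$,
$$P=\{(x,y,z): z=\lceil (x+y)/2\rceil\},\qquad Q=\{(x,y,z): x=y=2\Rightarrow z=2\}.$$
In $\Gamma_{\rm split}$,
$$P=\{(2,0,2,2),(2,1,0,1)\}\cup\{(c,u,c,c):c,u\in\{0,1\}\},$$
$$Q=\{(z,u,x,y): (z=2\wedge u=0)\Rightarrow(x=2\vee y=2)\}.$$

**Theorem 3.** *The family $\forall\exists_r\text{-Form}(\Gamma_{\rm avg})$ has VC dimension $n^{\Theta(\log n)}$. It is learnable with equivalence queries in time $n^{O(\log n)}$, whatever the size of the target. Every exact learner needs $n^{\Omega(\log n)}$ equivalence and membership queries, even for $\exists_r\text{-Form}(\Gamma_{\rm avg})$.*

This lower bound is unconditional, but it uses targets of quasi-polynomial size. The next theorem gives a conditional lower bound for targets of polynomial size. A *logarithmic junta* is a Boolean function of $n$ variables that depends on at most $\log n$ of them. Predicting these in polynomial time from random examples is a long-standing problem [24].

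**Theorem 4.** *The family $\forall\exists_r\text{-Form}(\Gamma_{\rm split})$ is learnable with equivalence queries in time $n^{O(\log|\Phi|)}$. Without membership queries, $\exists_r\text{-Form}(\Gamma_{\rm split})$ is not polynomially predictable unless logarithmic juntas are.*

Our last result involves no promise. For an ordinary basis $\Gamma$ on a set containing $0$ and $1$, let $\mathrm{Bool}(\Gamma)$ be the class of concepts $P_\Phi\cap\{0,1\}^n$ on $\{0,1\}^n$, where $\Phi\in\exists\text{-Form}(\Gamma)$.

**Theorem 5.**

1. *For some ordinary basis $\Gamma$ on three elements, $\mathrm{Bool}(\Gamma)$ is polynomially learnable with equivalence and membership queries, but is not polynomially predictable without membership queries unless DNF is.*
2. *For some ordinary basis $\Gamma$ on seven elements, the VC dimension of $\mathrm{Bool}(\Gamma)$ is at least $n^{\Omega(\log n/\log\log n)}$ and at most $2^{O(n/\log n)}$.*

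DNF is not polynomially predictable if local pseudorandom generators of arbitrary polynomial stretch exist [16]. Under that assumption, the first of these classes lies on neither side of the dichotomy of [11, 13].

The upper bounds of Theorems 2–4 are proved in Section 4, and the lower bounds in Section 5. Theorem 5 is proved in the appendix. We leave promise bases on two elements open.

## 4. Positive Learnability Results

One algorithm gives all three upper bounds, and we present it first. We then construct $\Gamma_\Pi$ and analyse it when $\Pi$ is solvable. The last subsection deals with the bases of Definition 2. In this section and the next, $A=\{0,1,2\}$.

4.1. **Width.** For $S\subseteq A^n$, let $[S]_d$ be the set of tuples $\mathbf b$ such that $\mathrm{pr}_I\mathbf b\in\mathrm{pr}_IS$ whenever $|I|\le d$. A formula $\Phi$ has *width at most $d$* if $[P_\Phi]_d\subseteq Q_\Phi$. Equivalently, each negative tuple has a set of at most $d$ coordinates on which no positive tuple agrees with it.

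The algorithm in Figure 1 is Valiant's algorithm for CNF with short clauses [28], run with an increasing bound.

> *Step 1.* **set** $S:=\emptyset$ and $d:=1$
>
> *Step 2.* **while** the equivalence query $[S]_d$ returns a counterexample $\mathbf a$ **do**
>
> *Step 2.1.* **if** $\mathbf a$ is positive **then** add it to $S$ **else set** $d:=d+1$
>
> *Step 3.* **return** $[S]_d$

FIGURE 1. Learning formulas of small width

**Lemma 3.** *On a target of width at most $d_0$, where $d_0\ge1$, the algorithm succeeds in time $n^{O(d_0)}$.*

**Proof.** We always have $S\subseteq P_\Phi$. So no negative counterexample exists when $d=d_0$, and $d$ never exceeds $d_0$. Each positive counterexample $\mathbf a$ contributes a new pair $(I,\mathrm{pr}_I\mathbf a)$ with $|I|\le d_0$. There are at most $(3n+1)^{d_0}$ such pairs, and a circuit for $[S]_d$ is easily built from them. ■

4.2. **Diagrams.** Fix $\Pi$. Let $\ell$ be the greatest length of a word in it, and put $k=2\ell+4$.

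A *diagram* is a finite set of nodes, each carrying one of the marks *low*, *first*, $+$, $-$, *last*, *high*. Nodes that are neither low nor high are called *middle*. A diagram also has two binary relations, $\mathrm{Far}$ and $\mathrm{Match}$, on its middle nodes. We write $u\to v$ if one of the following holds:

- $v$ is low or $u$ is high;
- $u$ is low and $v$ is first;
- $u$ is last and $v$ is high;
- $u$ and $v$ are middle and $\mathrm{Far}(u,v)$ fails.

A pair $(u,v)$ of middle nodes is *active* if $\mathrm{Match}(u,v)$ holds or both nodes are first. A *run* is a sequence $u_0\to u_1\to\dots\to u_{\ell+1}$ of middle nodes with $\mathrm{Far}(u_i,u_{i+2})$ for $0\le i<\ell$.

**Definition 3.** A diagram is *valid* if it satisfies two conditions.

**(V1)** Let $u_0,\dots,u_{\ell+1}$ and $v_0,\dots,v_{\ell+1}$ be runs with $(u_0,v_0)$ active. Then there is a pair $(\alpha,\beta)\in\Pi$, of lengths $p$ and $q$, such that the marks of $u_1,\dots,u_p$ spell $\alpha$, the marks of $v_1,\dots,v_q$ spell $\beta$, and
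$$(u_p,v_q)\text{ is active,}\quad\text{or}\quad u_p\to v_{q+1}\ \text{ and }\ v_q\to u_{p+1}.$$

**(V2)** If $u_0\to\dots\to u_t$ are middle nodes, $0\le t\le\ell$, and $u_t$ is last, then $u_0$ belongs to no active pair.

A map $h$ from a finite set $V$ into a diagram defines a *pullback* diagram on $V$, in which nodes and pairs inherit marks and relations from their images. The definitions above never mention equality of nodes. Hence pullbacks of valid diagrams are valid, and in particular so are their induced subdiagrams. Conversely, a diagram is valid if all its induced subdiagrams on at most $k$ nodes are valid.

**Lemma 4.** *If $\Pi$ has a solution, then for some $N\geq 2$ there is a valid diagram $\Delta$ on $\{0,\dots,N+1\}$ with these properties:*

- *node $0$ is low, node $N+1$ is high, and the other nodes are middle;*
- *$i\to j$ if and only if $j\le i+1$;*
- *$\mathrm{Match}$ is irreflexive.*

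**Proof.** Take a solution $(\alpha_1,\beta_1),\dots,(\alpha_r,\beta_r)$ with $r$ least. Let $z$ be the word it spells, and put $N=|z|+\ell+2$. Mark $1$ as first and $N$ as last. Mark $2,\dots,|z|+1$ with the letters of $z$, and the remaining middle nodes with $+$. Let $\mathrm{Far}(i,j)$ mean $j\ge i+2$. This gives the stated arrows.

For $0\le h\le r$ put
$$m_h=(1+|\alpha_1\cdots\alpha_h|,\ 1+|\beta_1\cdots\beta_h|),$$
and let $\mathrm{Match}=\{m_1,\dots,m_{r-1}\}$. This relation is irreflexive because $r$ is least. The active pairs are $m_0,\dots,m_{r-1}$.

A run consists of consecutive increasing integers. Thus (V1) holds at $m_h$ with the pair $(\alpha_{h+1},\beta_{h+1})$, since $m_{h+1}$ is either active or has equal entries. Nodes in active pairs are at most $|z|<N-\ell$, which gives (V2). ■

We now encode diagrams by tuples. Here and in Subsections 4.3 and 5.1, elements of $A$ are added modulo 3. For a linearly ordered set $V$, a *$V$-block* is a tuple with entries
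$$e_c(v)\quad(v\in V,\ c\in A),\qquad g_c(u,v)\quad(u\le v\text{ in }V,\ c\in A).$$
A nondecreasing map $y:V\to\{0,1\}$ gives the block $\langle y\rangle$ defined by
$$e_c(v)=c+y(v),\qquad g_c(u,v)=c+y(u)+y(v).$$

Identify the four middle marks with the four pairs of truth values. A block *describes a diagram* on $V$ if every pair $(e_0(v),e_1(v))$ is $(0,1)$, $(0,2)$ or $(1,2)$. The diagram is read off as follows.

- In these three cases $v$ is low, middle or high, respectively.
- The mark of a middle node $v$ is the pair of truth values of "$e_2(v)=0$" and "$g_0(v,v)=2$".
- For middle nodes $u<v$, we have $\mathrm{Far}(u,v)$ if $g_0(u,v)=1$, $\mathrm{Match}(u,v)$ if $g_1(u,v)=2$, and $\mathrm{Match}(v,u)$ if $g_2(u,v)=0$. No other pairs belong to these relations.

In particular $\langle y\rangle$ describes a diagram, in which $v$ is low if $y(v)=0$ and high if $y(v)=1$.

**Definition 4.** The basis $\Gamma_\Pi$ has three symbols.

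- $\mathrm{Chain}$ applies to a $[k]$-block. Its strict relation consists of the blocks $\langle y\rangle$. Its relaxed relation consists of the blocks that describe valid diagrams.
- $\mathrm{Gate}$ applies to a pair of $[2]$-blocks. Its strict relation consists of the pairs $(\langle y\rangle,\langle y'\rangle)$ such that $y(1)=y'(1)=0$ implies $y(2)=y'(2)=0$. Its relaxed relation consists of the pairs in which both blocks describe diagrams and $1\to2$ holds in at least one of them.
- $\mathrm{One}$ is unary, and both its relations are $\{1\}$.

Each strict relation is contained in its relaxed one. Indeed, a diagram without middle nodes is valid, and $1\to2$ fails in $\langle y\rangle$ only when $y=(0,1)$. The basis is clearly computable from $\Pi$.

4.3. **Solvable instances give bounded width.**

**Proposition 1.** *If $\Pi$ has a solution, then all formulas in $\forall\exists_r\text{-Form}(\Gamma_\Pi)$ have width at most $d=2^{N+1}$, where $N$ is given by Lemma 4.*

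**Proof.** Let $S=P_\Phi$ and $\mathbf b\in[S]_d$, so that $S$ is nonempty. By Lemma 2, it suffices to find a conservative polymorphism $f:A^S\to A$ that sends the family of all tuples in $S$ to $\mathbf b$.

For $Y\subseteq S$, let $\mu(Y)$ be the least size of a set $I\subseteq[n]$ on which no member of $Y$ agrees with $\mathbf b$. Put $\mu(Y)=\infty$ if there is no such set. The function $\mu$ is monotone and subadditive, with $\mu(\emptyset)=0$ and $\mu(S)>d$.

The *level* $\lambda(Y)$ is the least $j\in\{0,\dots,N\}$ with $\mu(Y)\le2^j$, or $N+1$ if there is none. It is monotone, and
$$\lambda(Y\cup Z)\le\max(\lambda(Y),\lambda(Z))+1. \tag{2}$$

For $w:S\to A$, call $c\in A$ *dominant* if $\lambda(\{w\ne c\})\le N$. Since $\mu(S)>2^{N+1}$, at most one element is dominant, and it is a value of $w$. If there is none, let $f(w)$ be the largest value of $w$ in the order $0<1<2$. If $c$ is dominant, put
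$$f(w)=c+t_c(i,j),\qquad i=\lambda(\{w=c+2\}),\quad j=\lambda(\{w\ne c\}).$$
Here $0\le i\le j\le N$. The tables $t_c$ are zero except for the following entries, which are read from $\Delta$.

| Range | Entry | Condition |
|---|---|---|
| $j\ge1$ | $t_1(0,j)=1$ | always |
| $j\ge1$ | $t_2(0,j)=1$ | the first component of the mark of $j$ is true |
| $j\ge1$ | $t_0(j,j)=2$ | the second component of the mark of $j$ is true |
| $1\le i<j$ | $t_0(i,j)=1$ | $\mathrm{Far}(i,j)$ |
| $1\le i<j$ | $t_1(i,j)=1$ | $\mathrm{Match}(i,j)$ |
| $1\le i<j$ | $t_2(i,j)=1$ | $\mathrm{Match}(j,i)$ |

An entry $1$ occurs only when $i<j$, and then $w$ takes the value $c+1$. An entry $2$ occurs only when $i\ge1$, and then $w$ takes the value $c+2$. So $f$ is conservative.

If $w$ is the coordinate map $\mathbf a\mapsto a_h$, then $\mu(\{w\ne b_h\})\le1$. Hence $b_h$ is dominant, $i=j=0$, and $f(w)=b_h$. So $f$ sends $S$ to $\mathbf b$. It remains to show that $f$ is a polymorphism.

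*Claim.* Let $y_{\mathbf a}:V\to\{0,1\}$, for $\mathbf a\in S$, be nondecreasing, and put $Y_v=\{\mathbf a:y_{\mathbf a}(v)=1\}$. Then $f$ sends the blocks $\langle y_{\mathbf a}\rangle$ to a block that describes the pullback of $\Delta$ along $v\mapsto\lambda(Y_v)$.

Fix $v$, put $j=\lambda(Y_v)$, and let $\chi_v$ be the indicator function of $Y_v$. The entry $e_c(v)$ of the image is $f(c+\chi_v)$.

*Case 1: $j\le N$.* Then $c$ is dominant for $c+\chi_v$, so $e_c(v)=c+t_c(0,j)$. Thus $(e_0(v),e_1(v))$ is $(0,1)$ if $j=0$, and $(0,2)$ otherwise. Also $g_0(v,v)=f(2\chi_v)=t_0(j,j)$. So $v$ receives the mark of $j$.

*Case 2: $j=N+1$.* Let $c\in\{0,1\}$ and $w=c+\chi_v$. Now $c$ is not dominant. If no element is dominant, then $f(w)=c+1$. Otherwise $c+1$ is dominant, and the two sets used to define $f(w)$ both equal $\{w=c\}$. The diagonals of $t_1$ and $t_2$ vanish, so again $f(w)=c+1$. Thus $(e_0(v),e_1(v))=(1,2)$, and $v$ is high.

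Finally, let $u<v$ be middle. Then $Y_u\subseteq Y_v$. For $w=c+\chi_u+\chi_v$ we have $\{w=c+2\}=Y_u$ and $\{w\ne c\}=Y_v$, so
$$g_c(u,v)=c+t_c(\lambda(Y_u),\lambda(Y_v)).$$
In $\Delta$, the relation $\mathrm{Far}(i,j)$ implies $i<j$, and $\mathrm{Match}$ is irreflexive. The last three rows of the table therefore give exactly the relations of the pullback. This proves the claim.

Pullbacks of $\Delta$ are valid, so $f$ respects $\mathrm{Chain}$. For $\mathrm{Gate}$, let $Y_1,Y_2$ and $Y_1',Y_2'$ be the sets attached to the two blocks. By symmetry assume $\lambda(Y_1)\ge\lambda(Y_1')$. The strict relation gives $Y_2\subseteq Y_1\cup Y_1'$, so $\lambda(Y_2)\le\lambda(Y_1)+1$ by (2). Hence $1\to2$ holds in the first image block. Being conservative, $f$ also respects $\mathrm{One}$. ■

Part 1 of Theorem 2 follows from Proposition 1 and Lemmas 3 and 1.

4.4. **Two bases of logarithmic width.** Consider an existential formula in prenex form and a negative tuple $\mathbf b$. Give each variable $v$ a *list* $B_v$. For a bound variable this is its range of quantification, and for $x_i$ it is $\{b_i\}$. A *strict solution* is an assignment that satisfies all atoms strictly and respects the lists of the bound variables. To bound the width, we must find a small set $I$ of free variables on which no strict solution agrees with $\mathbf b$.

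**Proposition 2.** *Every formula in $\forall\exists_r\text{-Form}(\Gamma_{\rm avg})$ has width at most $2\log n+3$.*

**Proof.** The bound does not depend on size, so by (1) we may assume that the formula is existential and prenex. Let $\mathbf b$ be negative.

Call a variable a *source* if its list is $\{2\}$. The *derived* variables are obtained from the sources by repeatedly adding $z$ whenever there is an atom $R(x,y,z)$ with $x,y$ already derived. For each added variable fix the atom that added it, and call $x,y$ its children.

Some derived variable $r$ has $2\notin B_r$. Otherwise we could assign $2$ to the derived variables and a listed value other than $2$ to the rest. That would satisfy the relaxed formula at $\mathbf b$.

For derived $v$, let $L(v)$ be the set of *free* sources at or below $v$. In any strict solution, $v$ has value $2$ if $L(v)=\emptyset$. It has value at least $1$ if some member of $L(v)$ has value $2$.

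Form a path $v_0=r,v_1,\dots,v_m$ by always moving to a child with smaller $|L|$. Stop on reaching a source or a variable with empty $L$. Let $s_i$ be the other child of $v_i$, and put $L_i=L(v_i)$ and $K_i=L(s_i)$. For $i<m$ we have $L_i=L_{i+1}\cup K_i$ and $|K_i|\ge|L_{i+1}|$. Hence $K_i\neq\emptyset$ and
$$|L_i\setminus K_i|\le|L_i|-|L_{i+1}|. \tag{3}$$

We choose, in phases, a set $I$ that meets every $K_i$ and contains $L_m$. If $L_0=\emptyset$, take $I=\emptyset$. Otherwise the first phase starts at index $0$.

Suppose a phase starts at $t$. Let $\tau$ be the largest index with $|L_\tau|>|L_t|/2$. By (3), at most $|L_t|-|L_\tau|<|L_\tau|$ elements of $L_\tau$ are missing from some $K_i$ with $t\le i<\tau$. So some element of $L_\tau$ lies in all these sets, and we put it in $I$. If $\tau=m$, this element is $v_m$ and we stop. Otherwise we also add an element of $K_\tau$. We then start a new phase at $\tau+1$, unless $L_{\tau+1}=\emptyset$, in which case the path has ended.

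There are at most $\log n+1$ phases. Add $r$ to $I$ if it is free. Then $|I|\le2\log n+3$.

Suppose a strict solution agrees with $\mathbf b$ on $I$. It gives $v_m$ the value $2$ and every $s_i$ a value at least $1$. Going up the path, it gives every $v_i$ the value $2$. This contradicts $2\notin B_r$. ■

**Proposition 3.** *Every $\Phi\in\forall\exists_r\text{-Form}(\Gamma_{\rm split})$ has width at most $\log|\Phi|+4$.*

**Proof.** First consider a prenex existential formula with $s$ variables, and let $\mathbf b$ be negative. This time call $v$ a *source* if $2\notin B_v$. Derive $z$, with children $x,y$, whenever there is an atom $R(z,u,x,y)$ with $x,y$ already derived and $1\notin B_u$. Again fix one such atom for each added variable.

Some derived variable $r$ has $B_r=\{2\}$. If not, assign $\max(B_v\setminus\{2\})$ to each derived $v$, and $2$ to the other variables. This respects all lists. A violated relaxed atom would have $x,y$ derived, $1\notin B_u$, and $z$ not derived, which is impossible. So $\mathbf b$ would not be negative.

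Let $L(v)$ be the nonempty set of *all* sources at or below $v$. If a strict solution gives $v$ a value $c\in\{0,1\}$, then it gives the value $c$ to all of $L(v)$.

Walk from $r$ to a source, always moving to a child with smaller $|L|$. At an atom $R(z,u,x,y)$ on this walk, *select* $u$ if $L(x)\cap L(y)=\emptyset$. Each such step at least halves $|L|$, so at most $\log s$ variables are selected. Select also $r$ and the final source, and let $I$ consist of the selected free variables.

A strict solution that agrees with $\mathbf b$ on $I$ respects the lists of all selected variables. In particular it gives $r$ the value $2$. At an atom of the walk whose first variable has value $2$, the values are $(2,0,2,2)$ or $(2,1,0,1)$. The second possibility forces $L(x)\cap L(y)=\emptyset$, so $u$ is selected, contradicting $1\notin B_u$. Thus the value $2$ reaches the final source, whose list excludes it. This contradiction shows that the width is at most $\log s+2$.

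To handle universal quantifiers we use collapsing, as in Chen [12]. Put $\Phi$ in prenex form, with universal variables $y_1,\dots,y_m$, $m\ge1$. Let $\Phi_j$ be obtained by fixing every $y_i$ with $i\ne j$ to the least element of its range. Then $P_\Phi\subseteq P_{\Phi_j}$.

We claim that $\bigcap_jQ_{\Phi_j}\subseteq Q_\Phi$. Given $\mathbf b$ in the intersection, take a winning strategy for the existential player in each relaxed $\Phi_j$. To play $\Phi$, run all these strategies, showing the actual value of $y_j$ to the $j$th one, and play the maximum of their answers. The resulting assignment is the coordinatewise maximum of $m$ winning assignments. It respects all ranges, and it satisfies the atoms because $Q$ is closed under maximum. This proves the claim.

A negative tuple of $\Phi$ is therefore negative for some $\Phi_j$. By (1), $\Phi_j$ is equivalent to an existential formula with at most $3|\Phi|$ variables. The set $I$ found for that formula also works for $\Phi$, and $|I|\le\log(3|\Phi|)+2$. ■

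With Lemmas 3 and 1, these propositions give the upper bounds in Theorems 3 and 4.

## 5. Negative Learnability Results

5.1. **Unsolvable instances.** We begin with a converse to Lemma 4.

**Lemma 5.** *If a valid diagram has a path of arrows from a low node to a high node, then $\Pi$ has a solution.*

**Proof.** Take a shortest such path. There is no arrow from a low node to a high node, so the path has interior nodes $w_0,\dots,w_m$. By minimality they are all middle. Hence $w_0$ is first and $w_m$ is last. Minimality also shows that
$$w_i\to w_j\quad\text{implies}\quad j\le i+1. \tag{4}$$
In particular, any $\ell+2$ consecutive interior nodes form a run.

Call $(i,j)$ *good* if $(w_i,w_j)$ is active and some sequence of pairs from $\Pi$, possibly empty, spells the marks of $w_1,\dots,w_i$ with its first components and those of $w_1,\dots,w_j$ with its second components. The pair $(0,0)$ is good. Choose a good pair $(i,j)$ with $i$ largest.

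By (V2), both $m-i$ and $m-j$ exceed $\ell$. So runs start at $w_i$ and at $w_j$, and (V1) extends our sequence by a pair of words of lengths $p,q\ge1$. Since $i$ was largest, $(w_{i+p},w_{j+q})$ is not active. Hence $w_{i+p}\to w_{j+q+1}$ and $w_{j+q}\to w_{i+p+1}$. Now (4) gives $i+p=j+q$, so the extended sequence is a solution. ■

In the next proposition we read $1\in A$ as true and $2\in A$ as false.

**Proposition 4.** *Suppose that $\Pi$ has no solution. Let $C$ be a Boolean formula built with binary $\wedge$ and $\vee$ from $n$ variables, all of which occur in it. Then there is $\Phi_C\in\exists\text{-Form}(\Gamma_\Pi)$, of size polynomial in $|C|$, such that*
$$P_{\Phi_C}=Q_{\Phi_C}=\{\mathbf x\in\{1,2\}^n: C(\mathbf x)\text{ is false}\}.$$

**Proof.** View $C$ as a tree. For each leaf $\omega$, let $V_\omega$ be the path from $\omega$ to the root, ordered towards the root. Introduce a $V_\omega$-block $X_\omega$ of variables. If $\omega$ is labelled by the $i$th variable of $C$, the entry $e_1(\omega)$ of $X_\omega$ is the free variable $x_i$. All other entries are new and are existentially quantified.

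For $v_1\le\dots\le v_h$ in $V_\omega$, let $X_\omega[v_1,\dots,v_h]$ be the $[h]$-block with entries $e_c(v_i)$ and $g_c(v_i,v_j)$. The atoms of $\Phi_C$ are:

- $\mathrm{Chain}(X_\omega[v_1,\dots,v_k])$, for every leaf $\omega$ and all $v_1\le\dots\le v_k$ in $V_\omega$;
- $\mathrm{Gate}(X_\omega[u,v],X_{\omega'}[u',v])$, for every $\wedge$-node $v$ with children $u,u'$ and all leaves $\omega$ at or below $u$ and $\omega'$ at or below $u'$;
- $\mathrm{Gate}(X_\omega[u,v],X_\omega[u,v])$, for every $\vee$-node $v$, each child $u$, and each leaf $\omega$ at or below $u$;
- $\mathrm{One}$ applied to the entry $e_0(\text{root})$ of every $X_\omega$.

There are $O(|C|^{k+1})$ atoms. If some $x_i$ is $0$, some block describes no diagram, so $\mathbf x$ is negative. Now let $\mathbf x\in\{1,2\}^n$.

Suppose $C(\mathbf x)$ is false. Put $y_\omega(v)=1$ if some node from $\omega$ to $v$, inclusive, evaluates to false, and $y_\omega(v)=0$ otherwise. Assign $\langle y_\omega\rangle$ to $X_\omega$. This agrees with $\mathbf x$, and it strictly satisfies the $\mathrm{Chain}$ and $\mathrm{One}$ atoms. If both lower values in a $\mathrm{Gate}$ atom are $0$, then the children concerned are true. So $v$ is true and both upper values are $0$. Hence $\mathbf x$ is positive.

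Suppose $C(\mathbf x)$ is true, and assume that the relaxed formula is satisfied. Each $X_\omega$ then describes a diagram $\Delta_\omega$ in which the root is high. Every induced subdiagram of $\Delta_\omega$ on at most $k$ nodes occurs as an induced subdiagram in some $\mathrm{Chain}$ atom. Hence $\Delta_\omega$ is valid.

We claim that every true node $v$ has a leaf $\omega$ at or below it such that, in $\Delta_\omega$, the node $\omega$ is low and a path of arrows leads from $\omega$ to $v$. A true leaf is low because its entry $e_1$ equals $1$. At a true $\vee$-node, the $\mathrm{Gate}$ atom extends the path belonging to a true child. At a true $\wedge$-node both children have paths, and the $\mathrm{Gate}$ atom for their two leaves extends at least one of them.

At the root, the claim contradicts Lemma 5. Hence $\mathbf x$ is negative. ■

**Proof** (Theorem 2, part 2). Let $T$ be the set of assignments with exactly $\lfloor n/2\rfloor$ true variables. For $U\subseteq T$, form the disjunction of the conjunction of all variables and, for each member of $U$, the conjunction of its true variables. Within $T$, this formula is true exactly on $U$. By Proposition 4 the set $T$ is shattered, and $|T|\ge2^n/(n+1)$.

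Now let $F(\xi_1,\dots,\xi_n)$ be any Boolean formula. Push its negations to the leaves and replace each $\neg\xi_i$ by a new variable $\xi_i'$, obtaining $F'$. Put
$$C=\bigvee_i(\xi_i\wedge\xi_i')\ \vee\ \Big(F'\wedge\bigwedge_i(\xi_i\vee\xi_i')\Big).$$
If some $\xi_i$ and $\xi_i'$ are both true, then $C$ is true. Otherwise, if some $\xi_i$ and $\xi_i'$ are both false, then $C$ is false. In the remaining case $C$ equals $F(\xi)$.

The formula $\Phi_C$ has no undefined tuples. Each membership query to it can therefore be answered with at most one membership query to $F$. An example $\xi$ for $F$ becomes the example $(\xi,\neg\xi)$ for $\Phi_C$, with the opposite label. Since $|\Phi_C|$ is polynomial in $|F|+n$, a polynomial predictor with membership queries for $\exists\text{-Form}(\Gamma_\Pi)$ yields one for Boolean formulas. ■

5.2. **The intermediate bases.**

**Proof** (Theorem 3, lower bounds). Let $n\ge4$, $h=\lfloor\frac12\log n\rfloor$ and $q=2^h$. Take a complete binary tree of height $h$, with an atom $R(x,y,z)$ for each node $z$ with children $x,y$. Leave the $q$ leaves free. Quantify the root existentially over $\{0,1\}$, and the other inner nodes over $A$. Call this formula $\Theta$.

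The tuple $(2,\dots,2)$ is negative for $\Theta$. Now give the leaves values in $\{0,2\}$ and evaluate the tree strictly. An inner node with value $2$ has one child with value $2$ and another with nonzero value. By induction, a node of height $t$ with value $2$ has at least $t+1$ leaves of value $2$ at or below it. So every tuple in $\{0,2\}^q$ with at most $h$ entries equal to $2$ is positive.

We use the polynomial designs of [25]. Index $q^2\le n$ of the coordinates by $\mathbb F_q\times\mathbb F_q$. For each polynomial $p$ over $\mathbb F_q$ of degree at most $h$, let $\mathbf a_p$ be $2$ on the graph of $p$ and $0$ elsewhere. Let $\Theta_p$ be $\Theta$ applied to the coordinates in that graph.

Two different graphs share at most $h$ points. Thus $\Theta_p$ makes $\mathbf a_p$ negative and every other $\mathbf a_{p'}$ positive. Conjunctions of the formulas $\Theta_p$ therefore shatter a set of size $q^{h+1}=n^{\Omega(\log n)}$. Lemma 1 gives the bound on queries. ■

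**Proof** (Theorem 4, lower bound). Take a complete binary tree of depth $d$. For each node $z$ at depth $j-1$ with children $x,y$, include the atom $R(z,u_j,x,y)$. Quantify existentially the root over $\{2\}$, the leaves over $\{0,1\}$, and the other nodes over $A$. The free variables are $u_1,\dots,u_d$.

Let $\mathbf u\in\{0,1\}^d$. If $\mathbf u$ is all zero, the relaxed atoms carry the value $2$ from the root to some leaf, so $\mathbf u$ is negative. Otherwise let $j$ be least with $u_j=1$. Give the value $2$ to all nodes of depth less than $j$. At depth $j$, give $0$ to left children and $1$ to right children, and copy these values downwards. This is a strict solution, so $\mathbf u$ is positive. Thus on Boolean inputs the formula computes $u_1\vee\dots\vee u_d$, using fewer than $2^d$ atoms.

A logarithmic junta is a conjunction of at most $n$ clauses, each with at most $\log n$ literals. Introduce one free variable for each of the $2n$ literals, and replace each clause by the formula above. The result has at most $n^2$ atoms. It labels $(\xi,\neg\xi)$ exactly as the junta labels $\xi$. A polynomial predictor for $\exists_r\text{-Form}(\Gamma_{\rm split})$ therefore yields one for logarithmic juntas. ■

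## 6. Appendix: Relativizing the Free Variables

We prove Theorem 5 using gates whose output is unconstrained when an input is meaningless. Relations of this kind appear in Zhuk [29, Section 4].

Let $(G,\cdot)$ be a finite commutative semigroup whose underlying set contains $0$ and $1$, and let $e\in G$. On $G\cup\{\bot\}$, let $\Gamma_{G,e}$ be the ordinary basis consisting of
$$M=\{(x,y,z):x,y\in G\Rightarrow z=x\cdot y\},\qquad U=\{x:x\ne e\}.$$
A *term* is a nonempty product of free variables.

**Lemma 6.** *On $\{0,1\}^n$, each $\Phi\in\exists\text{-Form}(\Gamma_{G,e})$ is equivalent to a conjunction of at most $|\Phi|$ conditions of the forms $t=t'$ and $t\ne e$, where $t,t'$ are terms. Conversely, every conjunction of conditions $t\ne e$ is defined by a formula of polynomial size.*

**Proof.** Put $\Phi$ in prenex form. Attach to each free variable $v$ the term $t_v=v$. As long as there is an atom $M(x,y,z)$ in which $x,y$ have terms and $z$ has none, attach $t_z=t_xt_y$. In every solution with Boolean free variables, each variable with a term takes the value of that term.

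Two kinds of condition are thus necessary. We need $t_z=t_xt_y$ for each atom $M(x,y,z)$ in which $x,y$ have terms. We also need $t_v\ne e$ for each atom $U(v)$ in which $v$ has a term. These conditions are sufficient, since all remaining variables can be set to $\bot$.

For the converse, compute each term by a chain of $M$-atoms and apply $U$ to the result. ■

Let $\mathrm{MV}(n)$ be the largest $m$ for which there are $\mathbf u_i,\mathbf v_i\in\mathbb Z_6^n$, $i\in[m]$, such that $\mathbf u_i\cdot\mathbf v_j=0$ exactly when $i=j$. Such a system is a *matching vector family*. We use the known bounds
$$n^{\Omega(\log n/\log\log n)}\le \mathrm{MV}(n)\le2^{O(n/\log n)}. \tag{5}$$
The lower bound is due to Grolmusz [19]. Bhowmick, Dvir and Lovett [10] derived the upper bound from the polynomial Freiman–Ruzsa conjecture for bounded torsion, which was proved by Gowers, Green, Manners and Tao [18].

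**Proof** (Theorem 5). For part 1, take $G=(\{0,1\},\wedge)$ and $e=1$. An equation between terms is a conjunction of at most $2n$ Horn clauses, and a condition $t\ne1$ is a single Horn clause. By Lemma 6, every target is equivalent to a Horn formula of polynomial size. The algorithm of Angluin, Frazier and Pitt [3] learns such formulas in polynomial time with equivalence and membership queries.

On the other hand, the class contains every CNF whose literals are all negative, with a polynomial increase in size. Any CNF takes this form when examples are encoded as $(\xi,\neg\xi)$. So a polynomial predictor without membership queries would predict CNF, and hence DNF.

For part 2, take $G=(\mathbb Z_6,+)$ and $e=0$. The terms are the linear forms over $\mathbb Z_6$. Take a matching vector family in dimension $\lfloor n/3\rfloor$, and write each coordinate of each $\mathbf v_j$ with three bits. The product $\mathbf u_i\cdot\mathbf v$ is a linear form in these bits. Among the $\mathbf v_j$, the condition $\mathbf u_i\cdot\mathbf v\ne0$ excludes only $\mathbf v_i$. So the VC dimension is at least $\mathrm{MV}(\lfloor n/3\rfloor)$.

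Conversely, let $T\subseteq\{0,1\}^n$ be shattered. By Lemma 6, for each $\mathbf v\in T$ we can choose a condition that fails at $\mathbf v$ and holds on the rest of $T$. If it is an equation, then $\mathbf v$ lies outside the subgroup generated by the rest of $T$. Adding such points one at a time gives a strictly increasing chain of subgroups of $\mathbb Z_6^n$, so there are fewer than $3n$ of them. The remaining points, with the coefficient vectors of their conditions, form a matching vector family. Hence $|T|\le\mathrm{MV}(n)+3n$, and (5) completes the proof. ■
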